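# Fewer Strokes of Occam's Quantum Razor: A Short Proof of the Decay Law for Quantum Compression, and Its Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost $C_q(L)$ of sending a process's causal state in quantum codewords of length $L$ tends to a limit $C_q(\infty)$. For finite $\epsilon$-machines of infinite cryptic order, Riechers, Mahoney, Aghamohammadi, and Crutchfield stated that the gap to this limit eventually shrinks by a factor $r^\Psi$ every $\Psi$ steps. Here $r$ and $\Psi$ come from the spectrum of a matrix of state mergers. We give a short proof that this law holds on each residue class of $L$ modulo $\Psi$, unless the gap there is exponentially smaller than $r^L$. No assumption on diagonalizability, degeneracy, or rank is needed. The exception cannot be removed: a four-state process violates the law as originally stated, and its cost increases with $L\ge1$.

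## I. Introduction

How much of its past must a process carry into its future? Computational mechanics answers with the process's causal states [1]. If Alice tracks a process and wants Bob to share her predictions, the causal state is what she must send him.

Can she save by sending qubits? Gu et al. showed that she often can [2]. Mahoney, Aghamohammadi, and Crutchfield extended the construction to codewords of any length $L$, with cost $C_q(L)$ [3]. Riechers et al. then expressed the codeword overlaps through a single matrix $\zeta$ [4]. Their analysis culminates in a decay law, Theorem 3 of Ref. [4]: at infinite cryptic order and large $L$,

$$
\frac{C_q(L+\Psi)-C_q(\infty)}{C_q(L)-C_q(\infty)}\approx r^{\Psi},\tag{1}
$$

where $r$ is the spectral radius of $\zeta$ and $\Psi$ is the common period of its largest eigenvalues.

Their derivation decomposes $\zeta$ into spectral projectors and perturbs the eigenvalues of a Gram matrix one at a time, assuming them distinct. It then sketches a power-series argument for the general case. Later work obtains the limiting overlaps from a recursion [5] or a transfer matrix [6], but we know of no other proof of Eq. (1).

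The following replaces the eigenvalue perturbation and the power series with one scalar inequality, $1-1/u\le\ln u\le u-1$. It shows that the gap is a single matrix element involving $\zeta^L$, up to a quadratic error. The decay law then follows in a few lines. This is the whole argument unless the Gram matrix loses rank in the limit, and a short appendix covers that case.

One correction is necessary. As printed, Eq. (1) is false for some processes, because its leading term can cancel. We prove that it holds on a residue class modulo $\Psi$ exactly when the gap there is not exponentially smaller than $r^L$, and we exhibit a process for which it fails. The same process shows that $C_q(L)$ need not decrease with $L$, contrary to what the numerical evidence in Refs. [3, 4] suggested.

We first recall the classical and quantum representations of a process. We then rederive the closed form for the overlaps and its link to cryptic order, estimate the cost, and prove the decay law. Our Theorems 1–3 correspond to Theorems 1–3 of Ref. [4], none of whose results is assumed.

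## II. Classical and Quantum Representations

### A. $\epsilon$-Machine

Consider a stationary process $(X_t)$ over a finite alphabet, and write $X_{a:b}=X_a\cdots X_{b-1}$. Its *$\epsilon$-machine* has causal states $i,j,\dots$, which we assume finite in number, with stationary probabilities $\pi_i>0$. State $i$ emits the word $w$ with probability $\Pr(w|i)$. We use three defining properties [1]:

- The machine is *unifilar*: a state $i$ and a word $w$ that it can emit determine the state $i\cdot w$ reached.
- Given the state $\mathcal S_t$ at time $t$, the future $X_{t:\infty}$ is independent of all earlier states and symbols.
- $\mathcal S_t$ is a function of the past $X_{-\infty:t}$.

**Definition 1.** The *cryptic order* $k$ is the least $n\ge0$ for which the conditional entropy $\mathrm H[\mathcal S_n|X_{0:\infty}]$ vanishes. If there is no such $n$, then $k=\infty$.

### B. q-Machine

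The *q-machine* [3] encodes state $i$ as the unit vector

$$
|\eta_i(L)\rangle=\sum_{|w|=L}\sqrt{\Pr(w|i)}\;|w\rangle\,|i\cdot w\rangle ,
$$

where words and states label orthonormal bases.

**Definition 2.** The *quantum communication cost* is $C_q(L)=S(\rho(L))$, where $\rho(L)=\sum_i\pi_i|\eta_i(L)\rangle\langle\eta_i(L)|$ and $S(A)=-\operatorname{tr}A\ln A$.

We use natural logarithms; another base only rescales the cost. If $V$ has columns $\sqrt{\pi_i}\,|\eta_i(L)\rangle$, then $\rho(L)=VV^\dagger$ has the same nonzero eigenvalues as the *Gram matrix* $G_L=V^\dagger V$ [7]. Thus

$$
C_q(L)=S(G_L),\qquad (G_L)_{ij}=\sqrt{\pi_i\pi_j}\,\langle\eta_i(L)|\eta_j(L)\rangle .
$$

## III. Overlaps and Mergers

The *quantum pairwise-merger machine* (QPMM) [4] is a weighted graph built in three steps:

1. Take the unordered pairs $\{i,j\}$ of states as vertices. Identify all pairs $\{i,i\}$ with one vertex, SINK, which has no outgoing edges.
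2. For $i\ne j$ and each symbol $x$ that both can emit, draw an edge from $\{i,j\}$ to $\{i\cdot x,j\cdot x\}$ with weight $\sqrt{\Pr(x|i)\Pr(x|j)}$.
3. Delete the vertices from which SINK cannot be reached.

Let $\zeta_{uv}$ be the total weight of the edges from $u$ to $v$. Write $\langle i,j|$ for the coordinate row vector of $\{i,j\}$, taken to be zero if that pair was deleted.

**Theorem 1.** *For every finite $\epsilon$-machine,*

$$
\langle\eta_i(L)|\eta_j(L)\rangle=\sum_{n=0}^{L}\langle i,j|\zeta^n|\mathrm{SINK}\rangle ,\tag{2}
$$

*and the nonnegative vector $\zeta^n|\mathrm{SINK}\rangle$ is nonzero exactly when $n\le k$. Hence no overlap decreases with $L$, some overlap increases on reaching each length $1\le L\le k$, and the overlaps and $C_q(L)$ are constant for $L\ge k$.*

**Proof.** The overlap is the sum of $\sqrt{\Pr(w|i)\Pr(w|j)}$ over the length-$L$ words with $i\cdot w=j\cdot w$. As in Ref. [3], split $w=uv$ at the shortest prefix $u$ that takes $i$ and $j$ to a common state $m$. The summand becomes $\sqrt{\Pr(u|i)\Pr(u|j)}\,\Pr(v|m)$. Summing over $v$ leaves the weight of the walk labeled $u$ from $\{i,j\}$ to SINK. This proves Eq. (2).

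Next, expand $h_n=\mathrm H[\mathcal S_n|X_{0:\infty}]$ by the chain rule, in the spirit of Ref. [8]. The first two properties in Sec. II A give

$$
h_{n-1}=\mathrm H[\mathcal S_{n-1},\mathcal S_n|X_{0:\infty}]=h_n+\mathrm H[\mathcal S_{n-1}|\mathcal S_n,X_{0:n}].
$$

The last term is positive exactly when two state paths emit the same length-$n$ word, differ at time $n-1$, and agree at time $n$. By unifilarity, such paths also differ at all earlier times, so they form a length-$n$ walk to SINK. Thus $h_{n-1}>h_n$ exactly when $\zeta^n|\mathrm{SINK}\rangle\ne0$.

The third property and martingale convergence give $h_n\le\mathrm H[\mathcal S_0|X_{-n:0}]\to0$. So $h_L=0$ exactly when $h_n$ never drops after $n=L$, that is, when $\zeta^{L+1}|\mathrm{SINK}\rangle=0$. ∎

Overlaps are at most $1$, so the terms of Eq. (2) tend to zero. Every vertex $v$ has $(\zeta^m)_{v,\mathrm{SINK}}>0$ for some $m$, and

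$$
(\zeta^n)_{uv}\,(\zeta^m)_{v,\mathrm{SINK}}\le(\zeta^{n+m})_{u,\mathrm{SINK}}\to0 .
$$

Hence $\zeta^n\to0$, and the spectral radius $r$ of $\zeta$ is less than $1$. Therefore $G_L$ converges to a density matrix $G$, and the error $E_L=G_L-G$ is the tail of a geometric series:

$$
(E_L)_{ij}=-\sqrt{\pi_i\pi_j}\,\langle i,j|\zeta^{L+1}(I-\zeta)^{-1}|\mathrm{SINK}\rangle .\tag{3}
$$

## IV. Cost at Finite Length

By continuity, $C_q(\infty)=S(G)$. We estimate the gap

$$
\Delta_L=C_q(L)-C_q(\infty)
$$

by comparing the entropy with its tangent at $G$. Below, $\|E\|^2=\operatorname{tr}E^\dagger E$.

**Lemma 1.** *If $A$ is positive semidefinite and $B$ is positive definite with least eigenvalue $\beta$, then*

$$
0\le S(B)-S(A)-\operatorname{tr}\big[(A-B)(I+\ln B)\big]\le\|A-B\|^2/\beta .
$$

The lower bound is Klein's inequality. For density matrices, the upper bound is Theorem 2 of Audenaert and Eisert [9]. The usual proof of the former gives both.

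**Proof.** From $1-1/u\le\ln u\le u-1$ we get, for $a\ge0$ and $b\ge\beta$,

$$
0\le a\ln a-a\ln b-a+b\le(a-b)^2/\beta .
$$

Let $|u\rangle$ and $|v\rangle$ run over orthonormal eigenbases of $A$ and $B$, with eigenvalues $a$ and $b$. Multiply by $|\langle u|v\rangle|^2$ and sum. Each product $f(a)g(b)$ becomes $\operatorname{tr}f(A)g(B)$, which gives the claim. ∎

Call a length $L$ *regular* if $G_L$ vanishes on $\ker G$. Every length is regular when $G$ is invertible. Let $\beta$ be the least nonzero eigenvalue of $G$, take $\ln G$ to be zero on $\ker G$, and set

$$
\langle g|=\sum_{i,j}\sqrt{\pi_i\pi_j}\,(\ln G)_{ij}\,\langle i,j| .
$$

**Theorem 2.** *At every regular length $L$,*

$$
0\le\langle g|\zeta^{L+1}(I-\zeta)^{-1}|\mathrm{SINK}\rangle-\Delta_L\le\|E_L\|^2/\beta .\tag{4}
$$

**Proof.** Apply Lemma 1 to $A=G_L$ and $B=G$ on the range of $G$. Then use $\operatorname{tr}E_L=0$ and Eq. (3). ∎

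The matrix element in Eq. (4) is the first-order correction of Ref. [4], now with an explicit error bound. Repeated eigenvalues of $G$ play no role.

## V. Costs at Long Lengths

Now let $k=\infty$. By Theorem 1, $\zeta$ is not nilpotent, so $0<r<1$. The Perron–Frobenius theorem says that each eigenvalue of maximal modulus of a nonnegative matrix is its spectral radius times a root of unity [10, Ch. 8]. Let $\Psi$ be the least positive integer such that $(\xi/r)^\Psi=1$ for every eigenvalue $\xi$ of $\zeta$ with $|\xi|=r$.

Call a sequence *negligible* if it is $O(s^L)$ for some $0<s<r$.

### A. Decay Law

**Theorem 3.** *Consider any finite $\epsilon$-machine of infinite cryptic order. As $L\to\infty$ in a fixed residue class modulo $\Psi$, exactly one of the following holds:*

*(i) $\Delta_L$ is eventually nonzero, and*

$$
\frac{C_q(L+\Psi)-C_q(\infty)}{C_q(L)-C_q(\infty)}\longrightarrow r^\Psi ;
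$$

*(ii) $\Delta_L$ is negligible.*

**Proof.** The alternatives exclude each other, since (i) implies $|\Delta_L|^{1/L}\to r$.

By the Jordan form, each entry of $\zeta^L$ is, for large $L$, a sum of terms $\xi^L$ times a polynomial in $L$. The terms with $|\xi|<r$ are negligible. For the others, $(\xi/r)^L$ is constant on the residue class. So Eq. (3) gives

$$
E_L=r^LM(L)+\text{negligible},\tag{5}
$$

where $M$ is a polynomial with real symmetric matrix coefficients. Since $r^2<r$, the square $\|E_L\|^2$ is negligible.

Suppose that all large lengths are regular. Then Theorem 2 gives

$$
\Delta_L=c(L)\,r^L+\text{negligible},\tag{6}
$$

where $c(L)=-\operatorname{tr}[M(L)\ln G]$ is a polynomial. If $c$ is the zero polynomial, (ii) holds. Otherwise $\Delta_L\sim CL^ar^L$ for some $C\neq0$ and integer $a\ge0$, and (i) holds.

The Appendix removes the regularity assumption. ∎

In the setting where Ref. [4] computes the coefficients, the two alternatives are told apart by an explicit number.

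**Corollary 1.** *Suppose that $k=\infty$, that all large lengths are regular, and that the nonzero eigenvalues $\xi$ of $\zeta$ are semisimple, with spectral projectors $\zeta_\xi$. Then $\Delta_L=c_Lr^L+\text{negligible}$, with the $\Psi$-periodic coefficient*

$$
c_L=\sum_{|\xi|=r}\frac{\xi\,(\xi/r)^L}{1-\xi}\,\langle g|\zeta_\xi|\mathrm{SINK}\rangle .
$$

*Thus $\Delta_{L+\Psi}-r^\Psi\Delta_L$ is always negligible, and (i) holds exactly on the residue classes where $c_L\ne0$.*

**Proof.** Insert $\zeta^L=\sum_{\xi\ne0}\xi^L\zeta_\xi$, valid for large $L$, into Eq. (4). ∎

Passing from this expansion to the ratio in Eq. (1) requires $c_L\ne0$, which Ref. [4] takes for granted. The next example shows that it can fail.

### B. Exception: Parity Ring Process

Fix $0<p<1$. The states are the digits $i\in\mathbb Z_4$, and the alphabet consists of these digits and two symbols, *even* and *odd*. In state $i$, the machine does one of the following:

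| Probability | Emits | Next state |
|---|---|---|
| $p$ | the parity of $i$ | $i$ |
| $8(1-p)/9$ | $i$ | $i$ |
| $(1-p)/18$ | $i+1$ | $i+1$ |
| $(1-p)/18$ | $i-1$ | $i-1$ |

This is an $\epsilon$-machine: it is irreducible and unifilar, its states make distinct predictions, and the last digit emitted determines the state. By symmetry, $\pi$ is uniform.

In the QPMM, an adjacent pair $\{i,i+1\}$ leads only to SINK, with total weight $4(1-p)/9$. An opposite pair $\{i,i+2\}$ has a self-loop of weight $p$ and leads to SINK with total weight $(1-p)/9$. Hence $k=\infty$, $r=p$, and $\Psi=1$.

For $L\ge1$, put $t=p^L$. By Eq. (2), the adjacent overlaps are $4(1-p)/9$ and the opposite ones are $(1-t)/9$. The circulant matrix $G_L$ therefore has eigenvalues

$$
\tfrac1{36}\,\big(18-8p-t,\;\;8+t,\;\;8+t,\;\;2+8p-t\big).
$$

In particular, $G$ is invertible. Writing $C_q(L)=F(t)$, we find

$$
F'(t)=\frac1{36}\ln\frac{(10-t)^2-64(1-p)^2}{(8+t)^2}.
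$$

The coefficient $c_L=F'(0)$ has the sign of $p-\tfrac14$, so the decay law holds for every $p\ne\tfrac14$. At $p=\tfrac14$, however, $F'(0)=0$ and $F''(0)=-\tfrac1{64}$. Therefore

$$
\Delta_L\sim-\frac{16^{-L}}{128},\qquad\frac{\Delta_{L+1}}{\Delta_L}\longrightarrow\frac1{16}\ne\frac14=r^\Psi .
$$

This contradicts Eq. (1).

Moreover, for $p\le\tfrac14$ we have $F'(t)<0$ on $0<t\le1$. So $C_q(L)$ strictly increases for $L\ge1$ and reaches its limit from below. Jozsa and Schlienz showed that larger overlaps can mean larger entropy [7]. The example shows that this effect occurs in q-machines, a question left open in Ref. [3].

## VI. Conclusion

The decay law has two ingredients. The Gram matrix approaches its limit along the tail of a geometric series in $\zeta$. At regular lengths, the entropy follows its tangent up to a quadratic error. With the Appendix, these give the law for every finite $\epsilon$-machine of infinite cryptic order, on every residue class where the gap is not negligible. On the remaining classes the law is false.

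In the Parity Ring family, the exception occurs at a single parameter value. Is it confined to a null set of transition probabilities for every machine topology? We have not settled this.

## Appendix: Loss of Rank in the Limit

We finish the proof of Theorem 3 without assuming regularity. The idea is to treat the range and kernel of $G$ separately. Grace and Guha give an expansion of this form for perturbations that enlarge the support of a state [11]. We derive what we need from a standard block-diagonalizing rotation.

Extend $S$ to real symmetric matrices by $S(A)=\operatorname{tr}f(A)$, where $f(x)=-x\ln|x|$ and $f(0)=0$. Then

$$
S(tA)=tS(A)-t\ln t\,\operatorname{tr}A\qquad(t>0).\tag{7}
$$

On bounded intervals, $f$ is Hölder continuous with every exponent below $1$. By Weyl's inequality, the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference [10, Ch. 4]. So a negligible change in a bounded sequence of symmetric matrices changes $S$ negligibly.

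Let $P$ project orthogonally onto $\ker G$, let $Q=I-P$, and let $G^+$ be the pseudoinverse of $G$. The antisymmetric matrix $Y=G^+E_LP-PE_LG^+$ satisfies $YG-GY=-PE_LQ-QE_LP$. Hence

$$
e^YG_Le^{-Y}=QG_LQ+PG_LP+O(\|E_L\|^2).
$$

Since $e^Y$ is orthogonal,

$$
S(G_L)=S(QG_LQ)+S(PG_LP)+\text{negligible}.
$$

By Lemma 1 on the range of $G$ and Eq. (5), the first term is $S(G)$ plus $r^L$ times a polynomial in $L$, up to a negligible error. In the second term, $PG_LP=r^LK(L)+\text{negligible}$, where $K=PMP$. Equation (7) now gives Eq. (6) with

$$
c(L)=b(L)+S(K(L))
$$

for a real polynomial $b$.

If $K$ is constant, then $c$ is a polynomial and we conclude as before.

Otherwise $K$ has degree $d\ge1$. Its leading coefficient $K_d=\lim PG_LP/(L^dr^L)$ is nonzero and positive semidefinite, so $\operatorname{tr}K_d>0$. Equation (7) with $t=L^d$ gives

$$
S(K(L))=-d\,(\operatorname{tr}K_d)\,L^d\ln L+O(L^d).
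$$

If $\deg b>d$, then $b$ dominates $c$; if not, the logarithmic term dominates. Thus $\Delta_L\sim CL^ar^L$ or $\Delta_L\sim CL^d(\ln L)\,r^L$ with $C\ne0$, and (i) holds. ∎
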